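# CHASING OPTIMAL SOLUTIONS FOR WARM STARTS: A NEAR-UNANIMITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A simple way to warm-start an algorithm is to give it the solution of the previous instance. When instances have many optimal solutions, the quality of this prediction depends on which one was chosen, and the choice precedes the next instance. We determine which closure properties of the optimal sets allow it to be made well. Fix a finite set $A$ and a clone of idempotent operations on $A$. Subsets of $A^n$ closed under these operations arrive online, and we must pick a point in each, paying the Hamming distance between consecutive points. If the clone contains a *near-unanimity* operation, then for every $\varepsilon>0$ there is a randomized $O(n^\varepsilon)$-competitive algorithm against oblivious adversaries, for sequences of any length. Otherwise, every randomized algorithm has competitive ratio $\Omega(n^{1/4})$. The upper bound covers minimum cuts and, through a unary encoding, polynomially bounded duals of bipartite matching. Both bounds are information-theoretic: we restrict neither computation nor the description size of the sets.

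## 1 INTRODUCTION

Suppose that you solve one instance of an optimization problem every day, always starting from yesterday's answer. Today's instance has many optimal solutions. Which one should you keep for tomorrow?

The running time of a warm-starting algorithm, such as the matching algorithm of Dinitz et al. (2021), is bounded in terms of the distance from the prediction to the *closest* optimal solution. Anonymous (2026) therefore studies how to learn a prediction close to the optimal *sets* $S_1,\dots,S_T$ of given training instances. For the $\ell_1$ distance, this is tractable for matching duals and NP-hard for integral flows. The difficulty is that the optimal solutions of different instances have to be chosen jointly.

When instances arrive one at a time, a joint choice is impossible. With unique optima this does not matter: by the triangle inequality, yesterday's solution is within a factor of two of the best moving prediction (Srinivas & Blum, 2024). With multiple optima, we need to select $x_t\in S_t$, without knowing $S_{t+1}$, so as to approximately minimize

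$$\sum_{t\in[T]}|x_t-x_{t-1}|, \tag{†}$$

where $|x-y|$ is the Hamming distance. Optimal sets often have algebraic structure. For example, the coordinate-wise median of three optimal matching duals is again optimal. This suggests the question:

*Which closure properties of the optimal sets allow ties to be broken online almost as well as in hindsight?*

### 1.1 Summary of the results

We answer the question for every fixed finite domain and every fixed clone of idempotent operations on it. An operation $\nu$ of arity at least three is *near-unanimity* (NU) if it returns $a$ whenever all but at most one of its arguments equal $a$.

- If the clone contains an NU operation:
  - There is a randomized $O(n^\varepsilon)$-competitive algorithm for (†), for every $\varepsilon>0$ (Theorem 2).
  - Its solutions are predictions competitive with the best moving prediction. For matching duals bounded by $\Gamma$, the ratio in $\ell_1$ is $O((n\Gamma)^\varepsilon)$ (Corollary 7).
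- If it does not:
  - Every randomized algorithm that handles all closed sets has ratio $\Omega(n^{1/4})$ (Theorem 8).

The adversary is oblivious throughout, and we make no claim about the running time of the selection algorithm.

**Main ideas.** We first round the marginals of a distribution over solutions to an exact solution, coordinate by coordinate, with Lipschitz constant $n^\varepsilon$. We then learn a suitable distribution by regularizing the work function. The rounded prediction reduces the task to a few tasks with much smaller offline cost, which we solve recursively.

### 1.2 Related work

Sakaue & Oki (2023) learn fractional predictions close to optimal sets. Objective (†) is a discrete analogue of convex body chasing, where work functions are a standard tool (Sellke, 2020) and the ratio is at least linear in the dimension (Christianson, 2026). Bhattacharya et al. (2023) obtain logarithmic ratios for packing and covering constraints by violating them slightly. Our solutions are exact.

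A very special NU case is fully dynamic 2-recoloring, where each request asks two bits to differ. Its deterministic ratio is $\Omega(n)$ (Azar et al., 2022; see also Rajaraman & Wasim, 2024), so Theorem 2 needs randomization.

**Algebraic classifications.** Wang & Yoshida (2026) classify Boolean constraint satisfaction problems (CSPs) by their average sensitivity to deleting a constraint. Offline, NU is necessary for constant-factor approximation of the number of violated constraints unless P = NP (Dalmau et al., 2018), and it yields robust algorithms with polynomial loss (Dalmau et al., 2019). From the latter work and from Barto & Kozik (2016) we take the idea of turning a fractional solution into a locally consistent instance by random thresholds. Here no constraint may be discarded, and the loss must be almost linear. We rely on algebraic theorems of Barto et al. (2012) and Kozik (2021).

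### 1.3 Open problems

**Polylogarithmic ratio.** Can $n^\varepsilon$ be replaced by $\operatorname{polylog} n$ for every NU operation?

**Short requests.** One of our lower bounds uses sets that may need exponentially many constraints and auxiliary variables to define. Does a polynomial lower bound persist for every finite constraint language without NU when requests have polynomial size?

## 2 SOLUTION SETS WITH NEAR-UNANIMITY

Let $A$ have $q$ elements. Let $\mathcal O$ be a *clone* on $A$, that is, a set of operations containing the projections and closed under composition. We assume that every $o\in\mathcal O$ is *idempotent*: $o(a,\dots,a)=a$. This says exactly that a unique optimum forms a closed set.

**Problem 1** (Chasing $\mathcal O$-closed sets)**.** *Start at a given $x_0\in A^n$. At each time $t$, receive a nonempty set $S_t\subseteq A^n$ closed under the coordinate-wise action of $\mathcal O$, and choose $x_t\in S_t$. Minimize (†).*

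For example, take a constraint language containing equality and all constants, and let $\mathcal O$ consist of the operations preserving it. The closed sets are then the projections of solution sets of its instances (Geiger, 1968). We write OPT for the offline optimum.

**Theorem 2.** *If $\mathcal O$ contains an NU operation, then for every $\varepsilon>0$ Problem 1 has a randomized algorithm whose expected cost on every fixed sequence is $O(n^\varepsilon)\cdot\mathrm{OPT}$. The hidden constant depends only on $\mathcal O$ and $\varepsilon$.*

Fix an NU operation $\nu\in\mathcal O$ of arity $d+1$. In this section and the appendices, *closed* means closed under $\nu$, and $\langle R\rangle$ is the closure of $R$. A closed set $R^-\subseteq R^+$ *absorbs* the closed set $R^+$ if $\nu$ maps arguments from $R^+$ into $R^-$ whenever at most one of them lies outside $R^-$. We use the theorem of Baker & Pixley (1975): a tuple belongs to a closed relation if its restriction to every $d$ coordinates belongs to the corresponding projection.

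By adding constant coordinates, we may assume that $n$ is large. Assume $\varepsilon\le1$ and put
$$\gamma=\frac{\varepsilon^2}{14(3q+3)},\qquad L=\lceil\log_2(2^qn)\rceil+7,\qquad J=L^6 .$$

### 2.1 Stable rounding

A *profile* is a map $\zeta:2^A\to[0,2]^J$, with first coordinate denoted by $w$, such that
$$\zeta(\emptyset)=0,\qquad w(A)\ge\tfrac14,\qquad \zeta(C)\le\zeta(C\cup C')\le\zeta(C)+7w(C').$$
Vector inequalities and the addition of scalars are coordinate-wise. Informally, $\zeta(C)$ lists $J$ perturbed copies of the probability that a variable lies in $C$. A profile is *separated* if
$$\|\zeta(C)-\zeta(C')\|_\infty\ge w(\{a\})/J\quad\text{whenever } a\in C\triangle C' \text{ and } w(\{a\})\ge n^{-12}.$$

Write $\bar C=A\setminus C$. A relation $R\subseteq A^k$, $k\ge2$, is *$(\Lambda,\delta)$-plausible* for profiles $\zeta_1,\dots,\zeta_k$ if, for every box $C_1\times\dots\times C_k$ disjoint from $R$ and all $i\ne i'$,
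$$\zeta_i(C_i)\le\zeta_{i'}(\bar C_{i'})+\Lambda\sum_{l\ne i,i'}w_l(\bar C_l)+\delta. \tag{1}$$
Plausibility passes to supersets and to projections on at least two coordinates. The equality relation on copies of one profile is $(7,0)$-plausible.

**Gluing.** If $R(\mathbf x,y)$ and $R'(y,\mathbf z)$ are $(\Lambda,\delta)$-plausible, with $\Lambda\ge1$ and the same profile at $y$, then $\exists y\,(R\wedge R')$ is $(\Lambda^2,(\Lambda+1)\delta)$-plausible.

To see this, take a box disjoint from the glued relation. Let $E$ be the set of values of $y$ that $R$ relates to some point of its $\mathbf x$-part. The $\mathbf x$-part times $\bar E$ misses $R$, and $E$ times the $\mathbf z$-part misses $R'$. For $i$ in $\mathbf x$ and $i'$ in $\mathbf z$, chain the two inequalities (1) through $\zeta_y(E)$. For $i,i'$ both in $\mathbf x$, inequality (1) for $R$ contains the term $\Lambda w_y(E)$, and (1) for $R'$ gives $w_y(E)\le\Lambda\sum_{l\in\mathbf z}w_l(\bar C_l)+\delta$. The other cases are symmetric.

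**Lemma 3.** *There are a random map $f$ from profiles to $A$ and a random set of* resolved *profiles such that:*

*(a) If $\zeta_1,\dots,\zeta_d$ are resolved and $R$ is closed and $(7,0)$-plausible for them, then $(f(\zeta_1),\dots,f(\zeta_d))\in R$.*

*(b) Each separated profile is resolved with probability at least $1-n^{-9}$.*

*(c) If $\zeta$ is separated and $\zeta'$ is any profile, then $\Pr[f(\zeta)\ne f(\zeta')]\le n^{(3q+2)\gamma}\|\zeta-\zeta'\|_\infty$.*

We construct $f$ by solving a sequence of auxiliary CSP instances. An *instance* has finitely many variables $x$, with closed domains $D_x$, and finitely many constraints. Each constraint has a tuple of variables, possibly with repetitions, and a closed relation $R^+$ projecting onto the whole domain in every coordinate.

A *step* passes between two coordinates of a constraint, and its relation is the corresponding binary projection. The relation of a *walk* is the composition of its steps. A closed walk at $x$ is *reflexive* if its relation contains $(a,a)$ for all $a\in D_x$. Following Kozik (2021), the instance is *pq-consistent* if, for any closed walks $\omega,\omega'$ at the same variable, some walk $(\omega\omega')^k\omega$ is reflexive. A *forest* over the instance is a finite collection of copies of its variables and constraints whose incidence graph is acyclic.

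**Lemma 4.** *In a pq-consistent instance, let each relation $R^+$ have an absorbing subrelation $R^-$. If every forest over the instance has a solution using the relations $R^-$, then so does the instance.*

We prove Lemma 4 in Appendix A.

*Proof of Lemma 3.* Let $\rho=n^{-\gamma}$, $\delta_j=\rho^j$ and $M=3q+\lceil10/\gamma\rceil$. Step 2 fixes constants $7=\Lambda_M\le\dots\le\Lambda_0$ and $c_j\ge1$, in decreasing order of $j$. Put $h_j=\delta_{j-1}/c_j$ and $\kappa_j=8+d\Lambda_j$.

Independently for each stage $j\in[M]$, choose a uniformly shifted grid of spacing $h_j$ on the real line and a uniform $\theta_j\in[\delta_j/2,\delta_j]$. Given $\zeta$, the *label* $\ell(C)\in\mathbb Z^J$ lists the grid cells containing the coordinates of $\zeta(C)$. Let $H=\{a:\ell(\{a\})\ne\ell(\emptyset)\}$. The profile is *clean* at stage $j$ if

1. every coordinate of every $\zeta(C)$ is farther than $\kappa_j\delta_j$ from the grid;
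2. $w(\bar H)\le\theta_j$;
3. distinct subsets of $H$ have distinct labels.

The second condition implies $H\neq\emptyset$. A profile is resolved if it is clean at some stage. The first such $j$ is its *stage*, and $(j,\ell)$ is its *type*. The value of $f$ will depend only on the type, and unresolved profiles get a default value. We define $f$ stage by stage, maintaining the following invariant, which is vacuous for $j=0$ and gives (a) for $j=M$.

> $(I_j)$ If a closed $R\subseteq A^d$ is $(\Lambda_j,\delta_j)$-plausible for profiles of stage at most $j$, then their $f$-values form a tuple of $R$.

Assume $(I_{j-1})$. We build an instance whose variables are the types of stage $j$, with domains $\langle H\rangle$. Consider $R,\zeta_1,\dots,\zeta_d$ as in $(I_j)$. Call a coordinate *new* if its profile has stage $j$, and a *pin* otherwise. If all coordinates are pins, $(I_{j-1})$ applies. Otherwise, add a constraint on the new coordinates as follows.

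- $R^0$ consists of the tuples of $R$ whose new coordinates lie in their sets $H_i$.
- $R^+$ is the projection of $\langle R^0\rangle$ on the new coordinates.
- $R^-$ is the projection of those tuples of $\langle R^0\rangle$ whose pins have their $f$-values.

By near-unanimity, $R^-$ absorbs $R^+$. Only finitely many different constraints arise, and we fix witnessing profiles for each. An $R^-$-solution defines $f$ at stage $j$ and proves $(I_j)$. It remains to check the hypotheses of Lemma 4.

**Step 1: pq-consistency.** Let $i,i'$ be new coordinates, let $C\subseteq H_i$, and let $C'$ be the image of $C$ at $i'$ under $R^0$. Take the box with $C$ at $i$, with $H_{i'}\setminus C'$ at $i'$, with $H_l$ at the other new coordinates, and with $A$ at the pins. It misses $R$. Thus (1) gives $\zeta_i(C)\le\zeta_{i'}(C')+\kappa_j\delta_j$, and cleanness gives
$$\ell_i(C)\le\ell_{i'}(C'). \tag{2}$$
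Similarly, if some $a\in H_i$ occurred in no tuple of $R^0$, then (1), with any $i'\neq i$, would give $\zeta_i(\{a\})\le\kappa_j\delta_j$. This would force $\ell_i(\{a\})=\ell_i(\emptyset)$, a contradiction. Hence $R^0$ projects onto $H_i$, and $R^+$ onto $\langle H_i\rangle$.

Write $C\omega$ for the image of $C$ along a walk $\omega$, using the relations $R^0$. Let $\omega,\omega'$ be closed walks at one variable, let $\eta=\omega\omega'$, and let $a\in H$. The set $C=\bigcup_{k\ge0}\{a\}\eta^k$ contains $C\eta$. By (2), the two sets have equal labels, so they are equal. Therefore $a\in\{a\}\eta^k$ for all multiples $k$ of some positive integer.

The labels of $\{a\},\{a\}\omega,\{a\}\eta,\{a\}\eta\omega,\dots$ are nondecreasing, so these sets eventually coincide. Thus some $k$ satisfies $a\in\{a\}\eta^k\omega$ for all $a\in H$. Applying $\nu$ shows that $\eta^k\omega$ is reflexive on $\langle H\rangle$ for the relations $R^+$.

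**Step 2: forests.** Consider a tree over the instance, and regard the pins of its constraints as additional leaves. If there are no pins, the tree has a solution by Step 1. Otherwise, enlarge it so that it has at least $d$ pins.

Choose any $d$ pins, and let $Q$ be the set of their joint values in $R^0$-solutions with all pins left free. We show that $Q$ is $(\Lambda_{j-1},\delta_{j-1})$-plausible. Then $(I_{j-1})$ puts their $f$-values in $\langle Q\rangle$, and the Baker–Pixley theorem gives an $\langle R^0\rangle$-solution respecting all pins at once.

Since each $R^0$ projects onto the sets $H_i$, we may prune the tree to the subtree spanning the chosen pins. Assign one representative profile to each type. Profiles of the same type differ by at most $h_j$. The subtree splits into $O(d)$ pieces of three kinds:

- *Constraints that branch or touch a chosen pin.* These are projections of relations $R^0$. Restricting to the sets $H_i$ and passing to representatives changes (1) by $O(h_j)$.
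- *Branching variables.* These are equality relations.
- *Paths between variables.* By (2), the labels do not decrease along a path. Its relation therefore satisfies (1) with error $h_j+7\delta_j$, whatever its length.

Each piece is $(\Lambda_j,O(h_j))$-plausible. After $O(d)$ gluings, $Q$ is $(\Lambda',c'h_j)$-plausible, where $\Lambda'\geq\Lambda_j$ and $c'\geq1$ depend only on $\Lambda_j$ and $d$. Set $\Lambda_{j-1}=\Lambda'$ and $c_j=c'$. This completes the construction and proves (a).

**Step 3: probabilities.** Let $\zeta$ be separated. Call stage $j$ *exceptional* if some $w(\{a\})$ lies in $[\delta_j/(14q),\,2J\delta_{j-1}]$. At most $3q$ stages are exceptional.

At any other stage, the first condition of cleanness implies the other two. Indeed, the elements below this interval lie outside $H$, and together they have $w$-value at most $\delta_j/2$. Two sets differing in an element above the interval have different labels, by separation and $\delta_{j-1}\ge n^{-11}$. So $\zeta$ fails to be clean with probability $O(J\rho)$. Independence over at least $10/\gamma$ stages gives (b).

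If $f(\zeta)\ne f(\zeta')$, then at some stage $j$ the two profiles differ in labels or cleanness, and $\zeta$ was not clean before. The first event has probability $O(J\|\zeta-\zeta'\|_\infty/\delta_j)$. The second is independent of it and has probability at most $O(J\rho)^{\max(0,\,j-1-3q)}$. The sum over $j$ is at most $O(J^M)\rho^{-3q-1}\|\zeta-\zeta'\|_\infty$, which gives (c). □

### 2.2 Learning a prediction

For a distribution $P$ of $X\in A^n$, identify $u=(i,C)$ with the event $X_i\in C$. Define $p(u)=\Pr[u]$ and the pseudometric $D(u,v)=\Pr[u\triangle v]$. A *feature* is a function $z$ on events such that $z-p$ is $\frac34$-Lipschitz for $D$. It satisfies
$$z(u)-z(v)\le\tfrac74\Pr[u\setminus v]-\tfrac14\Pr[v\setminus u]. \tag{3}$$
Given $J$ features, put $\zeta_i(C)=(z_j(i,C)-z_j(i,\emptyset))_{j\in[J]}$. By (3), the subtracted value does not depend on $i$, each $\zeta_i$ is a profile, and $\frac14p(i,C)\le w_i(C)\le\frac74p(i,C)$.

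Suppose that $P$ is supported on a closed set $S$. If a box misses a projection of $S$, then
$$\Pr[X_i\in C_i,\ X_{i'}\in C_{i'}]\le\sum_{l\ne i,i'}p(l,\bar C_l)\le4\sum_{l\ne i,i'}w_l(\bar C_l).$$
By (3), the projection is $(7,0)$-plausible. Lemma 3(a) and the Baker–Pixley theorem yield
$$(f(\zeta_1),\dots,f(\zeta_n))\in S\quad\text{if all }\zeta_i\text{ are resolved}. \tag{4}$$

We choose $P$ using the following regularizer, constructed in Appendix B. For a concave $\Phi$, write $\operatorname{gap}(P,P')=\Phi(\frac{P+P'}2)-\frac{\Phi(P)+\Phi(P')}2$.

**Lemma 5.** *There is a concave function $\Phi$ on distributions over $A^n$ such that $|\Phi(P)-\Phi(P')|\le\frac12\mathbb E|X-X'|$ for every coupling of $P$ and $P'$. Moreover, for any $P,P'$ there are numbers $m_u\ge0$, with $\sum_um_u\le O(L^4)\operatorname{gap}(P,P')+n^{-2}$, such that for all $u,v$,*
$$|(p-p')(u)-(p-p')(v)|\le L^{-2}(D+D')(u,v)+m_u+m_v, \tag{5}$$
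$$(D+D')(u,v)\le8L\min\{D(u,v),D'(u,v)\}+m_u+m_v. \tag{6}$$

We also need a *random separator*. In a pseudometric $D$ of diameter at most one on at most $n^5$ points, there is a random set $Z$ with the following property. Whenever $D(u,v)\ge n^{-14}$, with probability $\Omega(1/L)$ we have $v\in Z$ and $D(u,Z)=\Omega(D(u,v)/L)$. Here $D(u,\emptyset)=1$.

To obtain it, choose a uniform dyadic scale $r\in[n^{-15},1]$. Take a random partition into clusters of diameter at most $r$ in which each ball of radius $\Omega(r/L)$ is uncut with probability at least $\frac12$ (Bartal, 1996). Put each cluster in $Z$ independently with probability $\frac12$.

**The predictor.** Fix a starting point $y$. The *work function* $W_t(x)$ is the least cost of starting at $y$, serving $S_1,\dots,S_t$, and then moving to $x$. Define
$$G_t(P)=\mathbb E_PW_t(X)-\Phi(P)+\Phi(y),\qquad\tau_t=\min_PG_t(P),$$
where $\Phi(y)$ is the value at the point mass. Then $0=\tau_0\le\tau_1\le\cdots$. The Lipschitz property of $\Phi$ gives
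$$\tau_t\le\tfrac32\min_xW_t(x),\qquad G_t(P)\ge\tfrac12\mathbb E_P|X-y|. \tag{7}$$
At time $s$, take a minimizer $P$ of $G_s$. Draw $J$ independent features $z=p\pm L^{-2}D(\cdot,Z)$, each with its own separator and uniform sign. Draw $f$ independently, and predict $Y=(f(\zeta_1),\dots,f(\zeta_n))$.

**Lemma 6.** *Let $\alpha=n^{(3q+3)\gamma}$, $1\le B\le2n$, $b\ge1/n$ and $1\le s\le t$. Suppose that $\min W_t\le B$ and $\tau_t-\tau_s\le b$. With probability at least $\frac12$, the prediction $Y$ made at time $s$ satisfies $|Y-y|\le\alpha B$, and $S_s,\dots,S_t$ can be served offline from $Y$ at cost at most $\alpha b$.*

*Proof.* We find a cheap random trajectory, extend the features along it, and round them.

**A random trajectory.** The value $G_t(P)$ depends only on $p$, $D$ and $\mathbb E_PW_t$ (see Appendix B). By Carathéodory's theorem, $G_t$ has a minimizer supported on $O(n^2)$ points. Sample one of them, and let $X^0,\dots,X^t$ be the service points of a fixed trajectory attaining its $W_t$-value. Let $Q_k$ be the law of $X^k$, which is supported on $S_k$ for $k\geq1$.

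Prefixes of optimal trajectories are optimal. Hence $G_t(Q_t)\le\tau_t$ and
$$G_{k+1}(Q_{k+1})-G_k(Q_k)\ge\tfrac12\mathbb E|X^{k+1}-X^k|.$$
Since $G_s(Q_s)\ge\tau_s$, we get
$$\sum_{k=s}^{t-1}\mathbb E|X^{k+1}-X^k|\le2b,\qquad G_s(Q_s)\le\tau_s+b. \tag{8}$$
Put $P'=Q_s$. From $G_s(\frac{P+P'}2)\ge\tau_s$ we obtain $\operatorname{gap}(P,P')\le b/2$. Take the numbers $m_u$ of Lemma 5 and double them. Their sum is $O(L^4b)$.

Each trajectory costs at most $B+n\le3n$. So there are only $O(n^3)$ distinct random vectors among $X^s,\dots,X^t$, and $O(n^4)$ distinct events $X_i^k\in C$. Let $p^*$ and $D^*$ denote probabilities and distances of these events. At time $s$ they equal $p'$ and $D'$.

**Extending the features.** Let $z$ be one of the predictor's features and let $e=z-p'$. By (5) and (6), events $c,c'$ at time $s$ satisfy
$$|e(c)-e(c')|\le\tfrac12D'(c,c')+m_c+m_{c'}.$$
With $c$ ranging over the events at time $s$, define
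$$e^*(u)=\min_c\big(e(c)+m_c+\tfrac12D^*(u,c)\big),\qquad g(u)=\min_c\big(m_c+D^*(u,c)\big).$$
The first formula is a variant of McShane's extension. Using a fresh separator $Z^*$ for $D^*$ and a fresh sign, put
$$z^*=p^*+e^*\pm\tfrac14\min\{g,\,D^*(\cdot,Z^*)\}.$$
Then $z^*-p^*$ is $\frac34$-Lipschitz, and $|z^*(c)-z(c)|\le\frac54m_c$ at time $s$. The $J$ extended features define profiles $\zeta_i^k$ for $s\leq k\leq t$. By (3) and (8),
$$\sum_i\|\zeta_i-\zeta_i^s\|_\infty+\sum_i\sum_{k=s}^{t-1}\|\zeta_i^{k+1}-\zeta_i^k\|_\infty=O(L^4b). \tag{9}$$

**Separation.** Let $\Delta=D^*(u,v)\ge n^{-13}$. We claim that each feature has $|z^*(u)-z^*(v)|\ge\Delta/(4L^5)$ with probability $\Omega(1/L)$.

If $g(u)$ or $g(v)$ is at least $\Delta/L^5$, this follows from the choice of $Z^*$ and the fresh sign. Otherwise, let $c,c'$ attain the minima defining $g(u),g(v)$. Then $z^*(u)$ and $z^*(v)$ are within $2\Delta/L^5$ of $z(c)$ and $z(c')$, respectively. The triangle inequality and (6) give $D(c,c')\ge\Delta/(16L)$. The predictor's own separator and sign now give $|z(c)-z(c')|=\Omega(\Delta/L^4)$ with probability $\Omega(1/L)$. This proves the claim.

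There are $J=L^6$ independent features, and $w(\{a\})$ is at most twice the probability of $a$. By a union bound, all $\zeta_i^k$ are separated with probability $1-o(1)$. Fix features with this property.

**Rounding.** By Lemma 3(b), all $O(n^4)$ profiles $\zeta_i^k$ are resolved with probability $1-o(1)$. By (4), rounding them then gives a trajectory serving $S_s,\dots,S_t$. By Lemma 3(c) and (9), the expected cost of the rounded trajectory from $Y$ is $O(n^{(3q+2)\gamma}L^4b)=o(\alpha b)$.

Finally, let $\zeta_i^\circ(C)$ equal $\zeta_i(A)$ if $y_i\in C$, and zero otherwise. This is a separated profile, and $\{(y_i,\dots,y_i)\}$ is $(7,0)$-plausible for $d$ copies of it. So it rounds to $y_i$ when resolved. Also $\|\zeta_i-\zeta_i^\circ\|_\infty\le2\Pr_P[X_i\ne y_i]$, and these probabilities sum to at most $3B$ by (7). Hence $\mathbb E|Y-y|=o(\alpha B)$. Markov's inequality finishes the proof. □

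### 2.3 The chasing algorithm

*Proof of Theorem 2.* We define a procedure $\mathrm{Chase}(y,B)$ for $B\le2n$. It serves requests for as long as their offline cost from $y$ is at most $B$. At the first request violating this condition, it stops without serving that request. It returns to $y$ when it stops or is interrupted. Moves that serve no request are only an accounting device, and omitting them cannot increase the cost.

If $B<1$, the procedure stays at $y$. Otherwise, let $K=n^{\varepsilon/2}$ and $b=B/K$. Divide time into *epochs*, the maximal intervals on which $\lfloor\tau_t/b\rfloor$ is constant. They can be recognized online, and by (7) there are at most $2K$ of them. In an epoch starting at time $s$, repeat the following trial until the epoch ends:

1. Draw a fresh prediction $Y$ for time $s$.
2. If $|Y-y|\le\alpha B$, move to $Y$, run $\mathrm{Chase}(Y,\alpha b)$ on the remaining requests of the epoch, and return to $y$.

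By Lemma 6, each trial finishes the epoch with conditional probability at least $\frac12$. Let $c(B)$ be the worst-case expected cost of the procedure. Then $c(B)=0$ for $B<1$, and otherwise
$$c(B)\le4K\big(2\alpha B+c(\alpha B/K)\big).$$
Since $\alpha=n^{\varepsilon^2/14}$, the recursion has depth at most $6/\varepsilon$. Thus $c(B)=O(K\alpha^{7/\varepsilon}B)=O(n^\varepsilon B)$.

Run $\mathrm{Chase}(x_0,B)$ repeatedly, starting with $B=\frac12$ and replacing $B$ by $\min\{2B,2n\}$ after each stop. A stop certifies that $\mathrm{OPT}>B$. If $B=2n$, it also certifies that the optimum pays more than $n$ between the first request of the call and the stopping request. These periods overlap only at endpoints. The budgets of all calls with $B\ge1$ therefore sum to $O(\mathrm{OPT})$. □

**Corollary 7.** *Under the assumptions of Theorem 2, for every sequence $\hat y_0=x_0,\hat y_1,\dots,\hat y_T$ in $A^n$,*
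$$\mathbb E\sum_t\operatorname{dist}(x_{t-1},S_t)\le\mathbb E\sum_t|x_t-x_{t-1}|\le O(n^\varepsilon)\sum_t\big(\operatorname{dist}(\hat y_t,S_t)+|\hat y_t-\hat y_{t-1}|\big).$$
*Suppose instead that each $S_t$ is the nonempty set of optimal integral duals in $[-\Gamma,\Gamma]^n$ of a bipartite min-cost perfect matching instance, and that the $\hat y_t$ are integral points of this box. Then the same guarantee is achievable in $\ell_1$ distance with factor $O((n\Gamma)^\varepsilon)$.*

*Proof.* Projecting each $\hat y_t$ onto $S_t$ shows that OPT is at most twice the last sum.

By complementary slackness, the optimal duals are described by the inequalities $y_u+y_v\le c_{uv}$, with equality on a fixed optimal matching. The median of three vectors preserves these constraints: one of the three is at least the median at both $u$ and $v$, and one is at most the median at both. Unary encoding turns the median into Boolean majority, and $\ell_1$ into Hamming distance on $2n\Gamma$ bits. □

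## 3 SOLUTION SETS WITHOUT NEAR-UNANIMITY

**Theorem 8.** *If $\mathcal O$ contains no NU operation, then every randomized algorithm for Problem 1 has competitive ratio $\Omega(n^{1/4})$, even if an additive term depending on $n$ is allowed.*

*Proof.* By Yao's principle, it suffices to give a random sequence that is hard for deterministic algorithms. Singletons are closed, so we can force a return to $x_0$ and repeat the sequence independently, which makes the additive term irrelevant. Unused coordinates are kept constant.

Let $x,y\in A^{A^2}$ be the tables of the two binary projections. The clone has a *cube term* if, for some $k$, the tuple $(x,\dots,x)$ lies in the $\mathcal O$-closure of $\{x,y\}^k\setminus\{(x,\dots,x)\}$.

**Case 1: there is no cube term.** Choose a prime $p=\Theta(\sqrt n)$ with $p^2q^2\le n$. Use one block of $q^2$ coordinates for each point of $\mathbb F_p^2$. A block is *on* if it differs from $x$, and initially no block is on. Let $h=\lfloor\sqrt p/2\rfloor$. Encode a polynomial of degree less than $h$ by putting $y$ on its graph and $x$ elsewhere.

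Every point in the closure of a family of encodings has all blocks of some graph from the family on. Otherwise, restricting the encodings to the blocks where this point equals $x$ would exhibit a cube term.

Choose a uniform polynomial of degree less than $h$. In round $j\in[h]$, request the closure of the encodings that agree with it in the first $j$ coefficients. Then $\mathrm{OPT}=O(p)$.

Let $U$ be the set of blocks that the algorithm has switched on so far. If $U$ contains fewer than $h$ graphs, then with probability at least $1-h/p$ the next coefficient rules out all of them, and $U$ gains a graph. So with probability at least $\frac34$, the final $U$ contains $h$ graphs. Two graphs share fewer than $h$ points, which gives $|U|\ge hp-h^3/2\ge hp/2$. The ratio is $\Omega(h)=\Omega(n^{1/4})$.

**Case 2: there is a cube term.** We use the following facts about the variety generated by the finite idempotent algebra $(A,\mathcal O)$.

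- A cube term implies congruence modularity, and together with congruence distributivity it implies an NU term (Berman et al., 2010).
- If the variety is not congruence meet-semidistributive, then some quotient of a subalgebra is a two-element set with only projections, or is affine over a nontrivial finite vector space (Hobby & McKenzie, 1988; Szendrei, 1992; Valeriote, 2009).

By the first fact, some congruence lattice is modular but not distributive. It contains the diamond $M_3$, so the second fact applies. We obtain an $\mathcal O$-closed set $A'\subseteq A$ and a surjection $\varphi:A'\to V$, where $V$ is a nontrivial vector space over a prime field, such that every operation induces an additive map on $V$.

By the Gilbert–Varshamov bound, there is a linear code over this field of length $n$, dimension $k=\Omega(n)$ and distance $\Omega(n)$. Its generator matrix defines a map $E:V^k\to V^n$ with the same distance. Choose a uniform $v\in V^k$. In round $j\in[k]$, request
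$$\{a\in(A')^n:\ \varphi(a)=E(v')\text{ for some }v'\text{ agreeing with }v\text{ in the first }j\text{ entries}\}.$$
This set is closed by additivity and idempotence, and $\mathrm{OPT}\le n$. Each round after the first excludes the algorithm's current codeword with probability at least $\frac12$, forcing a move of length $\Omega(n)$. The ratio is $\Omega(n)$. □

## A PROOF OF LEMMA 4

We use two published theorems, specialized to the algebra $(A,\nu)$.

- *Barto et al. (2012).* Let $B$ be a nonempty closed set, and let $U$ absorb $U^+\subseteq B^k$. If $U$ projects onto $B$ in every coordinate and $U^+$ contains all constant tuples, then $U$ contains a constant tuple.
- *Kozik (2021).* Every pq-consistent instance with nonempty domains has a solution.

Repeated variables cause no difficulty in the second theorem, since they can be replaced by copies joined by equality constraints.

**Claim.** *Suppose that in some instance every value of every variable extends to an $R^+$-solution. If each $R^-$ absorbs $R^+$ and every forest has an $R^-$-solution, then the instance has an $R^-$-solution.*

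*Proof of the claim.* We fix the variables one at a time. Call an $R^-$-solution of a forest *valid* if it gives all copies of each fixed variable the fixed value. We maintain that every forest has a valid solution.

Let $x$ be the next variable. Let $B$ be the set of values that valid solutions can give to the root in every tree rooted at a copy of $x$. Trees can be joined at their roots and $A$ is finite, so a single tree $T_0$ has exactly these root values. In particular, $B$ is nonempty and closed.

Take a forest with $k\geq1$ copies of $x$, and attach $T_0$ to each. Let $U\subseteq B^k$ be the set of values of valid solutions on these $k$ copies. By the definition of $B$, it projects onto $B$ in each coordinate. Let $U^+$ be the corresponding set for all $R^+$-solutions, intersected with $B^k$. Lifting solutions of the instance shows that $U^+$ contains all constant tuples. Moreover, $U$ absorbs $U^+$, because each $R^-$ absorbs $R^+$ and near-unanimity preserves the fixed values. So $U$ contains a constant tuple.

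The same constant can be used for all forests. Otherwise, the disjoint union of one counterexample for each constant would admit none. Fix $x$ to this constant. Once all variables are fixed, the forests with one constraint show that we have a solution. □

*Proof of Lemma 4.* Shrink the relations $R^-$ to a minimal family that is still absorbing and still solves all forests.

Consider the tuples of a relation $R^-$ that extend to an $R^-$-solution of every tree with a marked copy of that constraint. As above, a single tree determines this set. The set absorbs $R^+$, since every tuple of $R^+$ extends to an $R^+$-solution of that tree. Attaching the tree to every copy of the constraint shows that all forests remain solvable using only these tuples. By minimality, the set is all of $R^-$. Consequently, all relations $R^-$ at a variable $x$ have the same nonempty projection $B_x$.

Let $\omega$ be a closed walk at $x$ that is reflexive for the relations $R^+$. Let $F\subseteq B_x$ be the set of values that return to themselves along $\omega$ using the relations $R^-$. Then $F$ absorbs $D_x$.

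Given a forest, add at each copy $x'$ of $x$ a constraint on $(x',x')$, whose two relations are those of $\omega$ for $R^+$ and for $R^-$. The resulting instance satisfies the assumptions of the claim. Its added $R^+$-constraints always hold, and forests over it unfold to forests over the original instance. Thus every forest has an $R^-$-solution with all copies of $x$ in $F$. By minimality, $F=B_x$.

So every walk that is reflexive for $R^+$ is also reflexive for $R^-$ on the domains $B_x$. The smaller instance is therefore pq-consistent, and Kozik's theorem gives a solution. □

## B PROOF OF LEMMA 5

*Proof.* Use the scales $r=2^{-j}$ for $0\le j\le4L$, and let $r_0$ be the smallest. Define
$$\psi(x)=x+Lr\big(1-e^{-x/(Lr)}\big),\qquad h(u,v)=\psi(\Pr[u\setminus v])+\psi(\Pr[v\setminus u]).$$
The function $\psi$ is concave, vanishes at zero, and has slope in $[1,2]$. Hence $h$ is a pseudometric, it is concave in $P$, and $D\le h\le2D$. With $\pi$ ranging over doubly stochastic matrices indexed by events, set
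$$\Phi_r(P)=\min_\pi\sum_{u,v}\pi(u,v)\big(h(u,v)+r\ln\pi(u,v)\big),\qquad\Phi=\frac{\sum_r\Phi_r}{2^{q+4}(4L+1)}.$$
These functions are concave and depend only on $p$ and $D$.

Given a coupling, let $\mu_{(i,C)}=\Pr[X_i\ne X'_i]$. Then $h(u,v)$ changes by at most $4(\mu_u+\mu_v)$, so $\Phi_r$ changes by at most $2^{q+3}\mathbb E|X-X'|$. This proves the Lipschitz bound.

**The optimal matrices.** By the optimality conditions and symmetry, the minimizer has the Sinkhorn form $\pi(u,c)=a_ua_ce^{-h(u,c)/r}$. Here $a_u^2=\pi(u,u)\le1$ and $a_u^{-1}=\sum_ca_ce^{-h(u,c)/r}$. Writing $\pi_u$ for row $u$, we obtain:

(i) $\pi_u$ has mass at most $e^{-6}$ on $\{c:D(u,c)>(L-1)r\}$.

(ii) If $D(u,v)\le r$, then $\pi_v\ge e^{-4}\pi_u$.

Let bars denote quantities for $\frac{P+P'}2$, and let $\operatorname{gap}_r$ be the gap of $\Phi_r$. Substituting $\bar\pi$ into the objectives for $P$ and $P'$ gives
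$$\operatorname{gap}_r=\sum_{u,c}\bar\pi(u,c)\Big(\bar h-\frac{h+h'}2\Big)(u,c)+\frac r2\sum_uK_u^r, \tag{10}$$
where $K_u^r=\mathrm{KL}(\bar\pi_u\|\pi_u)+\mathrm{KL}(\bar\pi_u\|\pi'_u)$. All summands are nonnegative, and $\sum_r\operatorname{gap}_r=O(L)\operatorname{gap}(P,P')$.

**Inequality (5).** Put $\xi=p-p'$. If $\bar D(u,c)\le Lr$, then all relevant arguments of $\psi$ are at most $2Lr$, where $\psi''\le-e^{-2}/(Lr)$. Since $p(u)-p(c)=\Pr[u\setminus c]-\Pr[c\setminus u]$, the bracket in (10) is $\Omega((\xi_u-\xi_c)^2/(Lr))$. Thus the numbers
$$V_u^r=\sum_{c:\,\bar D(u,c)\le Lr}\bar\pi(u,c)(\xi_u-\xi_c)^2$$
satisfy $\sum_uV_u^r=O(Lr\operatorname{gap}_r)$.

Given $u,v$, take the smallest scale $r\ge\bar D(u,v)$, so that $r\le(D+D')(u,v)+r_0$. Average the inequality $(\xi_u-\xi_v)^2\le2(\xi_u-\xi_c)^2+2(\xi_v-\xi_c)^2$, with weights $\bar\pi_u$, over the events $c$ with $\bar D(u,c)\le(L-1)r$. By (i) and (ii), $(\xi_u-\xi_v)^2=O(V_u^r+V_v^r)$. Therefore
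$$|\xi_u-\xi_v|\le r/L^2+O(L^2/r)\,(V_u^r+V_v^r). \tag{11}$$

**Inequality (6).** By symmetry, assume $D(u,v)\le D'(u,v)$. If $\bar D(u,v)>2Lr_0$, choose a scale with $2Lr<\bar D(u,v)\le4Lr$. If $D(u,v)>r$, then (6) already holds.

Otherwise, let $N=\{c:\bar D(u,c)\le(L-1)r\}$. By (i), $\bar\pi_u(N)\ge1-e^{-6}$ and $\bar\pi_v(N)\le e^{-6}$. By (ii), $\pi_v(N)\ge e^{-4}\pi_u(N)$. So $\pi$ and $\bar\pi$ differ by a constant in total variation in row $u$ or row $v$. Pinsker's inequality gives $K_u^r+K_v^r=\Omega(1)$, and hence
$$(D+D')(u,v)=O(Lr)\,(K_u^r+K_v^r). \tag{12}$$

For a sufficiently large constant $c_0$, set
$$m_u=2Lr_0+c_0\sum_r\big(L^2V_u^r/r+LrK_u^r\big).$$
Then (11) gives (5). Inequality (6) follows from (12), with the first term of $m_u$ covering the case $\bar D(u,v)\le2Lr_0$. Finally, $\sum_um_u\le n^{-2}+O(L^3)\sum_r\operatorname{gap}_r=n^{-2}+O(L^4)\operatorname{gap}(P,P')$. □
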